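# Uniform utility allocation markets: Approximate efficiency has no local characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Vazirani proved that a uniform utility allocation market has efficiency 1 exactly when its defining set function is submodular, a condition on four values at a time. They asked whether a relaxed condition describes the markets of efficiency at least 1/2. We give a negative answer in two senses.

First, with $n\ge 6$ agents, any system of conditions describing these markets must contain one that reads $2^{n-4}$ of the $2^n$ values. For every threshold in $(0,1)$ we determine this number up to a factor independent of $n$. Moreover, conditions that read at most $2^{0.99n}$ values each, and hold in all markets of efficiency at least 0.99, also hold in a market of efficiency $O(1/n)$.

Second, given the table of all $N=2^n$ values, efficiency can be computed in $N^{O(\log\log N)}$ arithmetic operations. Under the Exponential Time Hypothesis, it cannot be compared with 1/2 in time $N^{o(\log\log N)}$.

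We also show that efficiency determines, within a factor of 2, how well equilibria approximate all money-weighted welfare functions that are concave, nondecreasing and zero at the origin. This relaxed form of fairness therefore has no local characterization either.

*Keywords:* Eisenberg–Gale markets; Efficiency; Fairness; Submodularity; Certificate complexity

## 1. Introduction

When agents share resources through prices, the total output at equilibrium may be far below what a planner could achieve. One would like to tell from the resource constraints alone whether this can happen.

Jain and Vazirani (2010) studied this problem for *uniform utility allocation* (UUA) markets. Such a market is given by a set function $v$, where $v(S)$ is the largest total utility that the agents in $S$ can receive. Its *efficiency* is the worst ratio, over all distributions of money, of equilibrium output to the optimal output of the agents who have money. They proved that the efficiency is 1 if and only if $v$ is submodular; these are the *SUA markets*. They also found a natural family, the branching markets, which need not be submodular but always have efficiency at least 1/2.

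This led them to ask for a characterization of the UUA markets of efficiency at least 1/2, for instance by a relaxation of submodularity (Question 5 of their Section 17). They also asked whether a relaxed form of max-min fairness survives outside SUA markets (Question 6). We address both questions.

### 1.1. Results on efficiency

The usual relaxations of submodularity are systems of inequalities, each involving a few values of $v$. The approximately decreasing marginals of Lehmann et al. (2006) involve four values. The submodularity ratio of Das and Kempe (2011) involves $O(n)$.

We allow much more. A *rule* is an arbitrary predicate on some of the values of $v$, and its *arity* is the number of values it reads. A system may have any number of rules, and it accepts a market if all of them hold.

* Let $0<\alpha<1$ and $n\ge 1/\alpha+4$. The least arity of a system accepting exactly the markets of efficiency at least $\alpha$ lies between $2^{n-1/\alpha-3}$ and $e\alpha^{-2}2^{n-1/\alpha}+1$ (Theorem 5). Thus the arity jumps from at most 4 at $\alpha=1$ to a constant fraction of the table at every fixed $\alpha<1$.
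* Settling for an approximate characterization helps very little. Fix $\alpha<1$ and $\eta>0$. A system of arity $2^{(1-\eta)n}$ that accepts all markets of efficiency at least $\alpha$ also accepts one of efficiency $O(1/n)$. No UUA market has efficiency below $1/n$. The arity needed to separate efficiency at least $\alpha$ from efficiency at most $\alpha/20$ is $2^{n-\Theta(\sqrt{n\log n})}$ (Theorem 6).
* Some conditions are not local but can be checked in time polynomial in the table size $N=2^n$. An example is being within a given factor of a submodular function. Under the Exponential Time Hypothesis (ETH), no such condition characterizes efficiency at least $\alpha$, for any rational $\alpha\in(0,1)$. For entries of $\mathrm{poly}(n)$ bits, the time needed is $N^{\Theta(\log\log N)}$ (Theorem 9).

### 1.2. Results on fairness

We judge an allocation by the money-weighted sum of a function of the agents' bang-per-buck, where the function is concave, nondecreasing and zero at the origin. In a market of efficiency $\alpha$, the equilibrium approximates all these objectives at once. The worst-case factor lies between $\alpha/(1+\alpha)$ and $\alpha$, and it tends to 1 as $\alpha\to1$, uniformly in $n$ (Theorem 12). Our lower bound for approximate characterizations therefore applies to fairness too.

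The choice of objective matters. Even at efficiency $1-\varepsilon$, the smallest bang-per-buck can be worse than optimal by a factor of almost $n-1$ (Example 14).

### 1.3. Earlier work

Chakrabarty and Devanur (2009) showed that competition monotonicity also characterizes SUA markets among UUA markets. We know of no earlier answer to Question 5. Bertsimas et al. (2011) bound the efficiency loss of proportional fairness over general convex sets, but do not characterize the sets with a given loss.

Efficiency is a continuous analogue of the rank quotient of an independence system (Jenkyns, 1976; Korte and Hausmann, 1978). A small rank quotient is witnessed by at most $n+2$ ranks, because one rank shows that a set is independent. Our bounds come from the fact that the feasibility of a fractional vector may have no short witness.

Exponential query lower bounds for set functions are usually proved by hiding a set from an algorithm, as in Goemans et al. (2009). Here the values are chosen with full knowledge of $v$, so nothing can be hidden. Closer in spirit is the study by Seshadhri and Vondrák (2014) of partial tables that have no submodular extension. Other aspects of approximate submodularity and substitutability are treated by Chierichetti et al. (2020) and Roughgarden et al. (2017).

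The simultaneous approximation of concave objectives follows Goel and Meyerson (2006). The case $\alpha=1$ of Theorem 12 is classical (Fujishige, 1980; Groenevelt, 1991).

## 2. UUA markets and maximal vectors

Let $A$ be a set of $n$ agents, and write $x(S)=\sum_{i\in S}x_i$. For $v:2^A\to\mathbf R_+$, a vector $x\ge0$ is *feasible* if $x(S)\le v(S)$ for all $S$. A set is *tight* if equality holds.

Following Jain and Vazirani, we assume that $v$ has the covering property. By LP duality, this says that
$$v(S)=\max\{x(S): x\text{ feasible}\}.\tag{1}$$
In particular, $v$ is monotone. We also assume $v(\{i\})>0$ for all $i$, and call such a $v$ a *market*. Any finite list of constraints $x(Z)\le b$, with $b>0$ and with every agent occurring, defines a market through (1). That market has the same feasible vectors as the list.

An instance gives money $m_i>0$ to the agents of a nonempty set $S$. Its equilibrium $u$ maximizes $\sum_{i\in S}m_i\log u_i$ over feasible vectors supported on $S$. The efficiency $\mathrm{eff}(v)$ is the infimum of $u(A)/v(S)$ over all instances.

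A feasible $x$ is *$S$-maximal* if it is supported on $S$ and no coordinate in $S$ can be raised. Equivalently, each agent of $S$ occurs in a tight constraint of any list defining the market.

**Lemma 1.** *The efficiency is the minimum of $x(A)/v(S)$ over nonempty $S$ and $S$-maximal $x$. The minimum is attained at a vertex of the feasible polytope, and it is at least $1/n$.*

**Proof.** Every equilibrium is $S$-maximal. Conversely, let $x$ be $S$-maximal. For each $i\in S$ choose a tight set $Z_i\ni i$, and for $j\in S$ let $p_j\ge1$ be the number of indices $i$ with $j\in Z_i$. Put $C=\sum_jp_jx_j$. Every feasible $u$ supported on $S$ satisfies $\sum_jp_ju_j\le C$.

Give each $j\in S$ money $m_j=p_jx_j+\eta$, and let $u$ be the equilibrium. Optimality gives $\sum_jm_jx_j/u_j\le\sum_jm_j$, so $\sum_jp_jx_j^2/u_j\le C+\eta n$. Hence
$$\sum_{j\in S}p_j\frac{(x_j-u_j)^2}{u_j}\le (C+\eta n)-2C+C=\eta n .$$
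Since $u$ is bounded, $u\to x$ as $\eta\to0$.

The $S$-maximal vectors form a union of faces, so the minimum is attained at a vertex. Finally, $v(S)\le\sum_{i\in S}v(Z_i)\le n\,x(A)$. □

**Lemma 2.** *If $\mathrm{eff}(v)\ge\alpha$, then $v(S)+v(T)\ge\alpha\, v(S\cup T)+v(S\cap T)$ for all $S,T$.*

**Proof.** Take a feasible vector supported on $S\cap T$ that makes this set tight. Raise its coordinates until it is $(S\cup T)$-maximal. The result $x$ satisfies
$$\alpha v(S\cup T)\le x(S)+x(T)-x(S\cap T)\le v(S)+v(T)-v(S\cap T).\qquad\square$$

## 3. Local characterizations

A family $\mathcal F\subseteq2^A$ is an *$\alpha$-certificate* for $v$ if every market that agrees with $v$ on $\mathcal F$ has efficiency less than $\alpha$.

Suppose a system of rules accepts all markets of efficiency at least $\alpha$ and rejects $v$. Then the sets read by a violated rule form an $\alpha$-certificate for $v$. Conversely, a certificate yields a valid rule, namely that these sets do not take exactly these values. So the least arity of an exact characterization is
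$$\mathrm{ar}(n,\alpha)=\max_{v:\ \mathrm{eff}(v)<\alpha}\ \min\{|\mathcal F|:\ \mathcal F\text{ is an $\alpha$-certificate for }v\}.$$
Rules are only applied to markets, so they are not charged for checking the covering property.

Our upper bounds use the following notation. Given $v$, let $S$ and $x$ attain the minimum in Lemma 1, and scale $v$ so that $x(A)=1$. For $i\in S$, let $Z_i\ni i$ be tight for $x$. Let $y$ be a feasible vector supported on $S$ with $y(S)=v(S)=1/\mathrm{eff}(v)$. Then
$$y_i\le y(Z_i)\le v(Z_i)\le1\qquad(i\in S).$$

**Lemma 3.** *If $\mathrm{eff}(v)<\alpha$, then $\mathcal F=\{T:y(T)<2\}\cup\{S\}$ is an $\alpha$-certificate for $v$.*

**Proof.** Let $w$ be a market agreeing with $v$ on $\mathcal F$. If $T\in\mathcal F$, then $w(T)\ge x(T)$. Otherwise $T$ has a subset $T'$ with $1\le y(T')<2$, and
$$w(T)\ge w(T')=v(T')\ge1\ge x(T).$$
So $x$ is feasible for $w$. Every $Z_i$ lies in $\mathcal F$, so $x$ is $S$-maximal for $w$. Since $w(S)=v(S)$, Lemma 1 gives $\mathrm{eff}(w)\le\mathrm{eff}(v)$. □

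## 4. Probe markets

All our lower bounds use markets of one form. There is an *anchor* agent $a$, a set $K$ of $k\ge1$ further agents, and a set $\Pi$ of agents called *probes*. The data are:

* positive numbers $Y$ and $\gamma$;
* an *offset* $c:2^K\to[0,k]$ with $c(\emptyset)=0$;
* a *floor* $\ell:2^K\to[0,k]$;
* for each probe $p$, a nonempty family of subsets of $K$ that $p$ *watches*.

For a vector $x$ and $Z\subseteq K$, define the *slack*
$$\sigma(Z)=Y+c(Z)-x_a-\sum_{i\in Z}(x_i-1).$$
The market is defined by the constraints
$$x_i\le2\quad(i\in K),\qquad x_p\le\gamma\quad(p\in\Pi),\tag{2}$$
$$\sigma(Z)\ge\ell(Z)\quad(Z\subseteq K),\qquad x_p\le\sigma(Z)\quad(p\text{ watches }Z).\tag{3}$$
Each of them bounds the total utility of a set of agents. We will always have $Y>2k$, so the bounds are positive. Every feasible vector satisfies
$$\sigma(\emptyset)=Y-x_a,\qquad|\sigma(Z)-\sigma(Z')|\le2k .\tag{4}$$

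Output is low when the anchor and $K$ leave no slack to any probe. The next lemma makes the efficiency depend on whether this is possible.

Fix $\alpha\in(0,1)$ and $\mu\in(0,1]$. Suppose that $\ell\le1$, that the probes are $p_0,\dots,p_b$ with $b\ge\max\{2,\lfloor1/\alpha\rfloor\}$, and that $p_0$ and $p_1$ watch only $K$. Put
$$R=Y+k+c(K),\qquad V=R+b\gamma ,$$
and determine $Y$ from the equation $\alpha V=R+\mu$. This gives $R=(\alpha b\gamma-\mu)/(1-\alpha)$. Since $\alpha\lfloor1/\alpha\rfloor>1-\alpha$, there is an integer $C_\alpha$, depending only on $\alpha$, for which the choice $\gamma=C_\alpha k$ ensures
$$\alpha\gamma\ge7k,\qquad Y>\gamma+2k .$$
Let $s_p(x)$ be the least slack of a set watched by $p$, and put
$$\Delta=\min_{x\text{ feasible}}\ \sum_{j=1}^b s_{p_j}(x).$$

**Lemma 4.** *With these parameters, $\Delta=0$ implies $\mathrm{eff}(v)<\alpha$, and $\Delta\ge\mu$ implies $\mathrm{eff}(v)\ge\alpha$.*

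**Proof.** We have $x_a+x(K)=R-\sigma(K)$ and $x_{p_0}\le\sigma(K)$. Hence $v(A)\le V$.

Suppose $x$ attains $\Delta=0$. Then every probe gets 0 and lies in a tight constraint, and $\sigma(K)=0$. So $x$ is $A$-maximal with total $R$. By (4), $x_a>\gamma$. Lowering $x_a$ by $\gamma$ and giving $\gamma$ to every probe produces a feasible vector of total $V$. Thus $\mathrm{eff}(v)\le R/V<\alpha$.

Now suppose $\Delta\ge\mu$, and let $x$ be $S$-maximal.

*Case 1: $a\notin S$.* All slacks are at least $Y-2k>\gamma$, so no constraint in (3) is tight. Each agent of $S$ is therefore at her bound in (2), and $x(A)=v(S)$.

*Case 2: $a\in S$ and some probe is not in $S$.* The anchor lies in a tight constraint, so $x(A)\ge Y-1\ge R-2k-1$. In any feasible vector, the anchor and any one probe together get at most $Y+2k$. Hence
$$v(S)\le Y+4k+(b-1)\gamma\le V-\gamma+3k.$$
It follows that $\alpha v(S)\le R+1-\alpha\gamma+3k\le R-2k-1\le x(A)$.

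*Case 3: $S$ contains $a$ and all the probes.* By maximality,
$$x(A)=R-\sigma(K)+\sum_{j=0}^b\min\{\gamma,s_{p_j}(x)\}.$$
If $\sigma(K)\le\gamma$, the term $j=0$ cancels $\sigma(K)$, and $x(A)\ge R+\min\{\gamma,\Delta\}\ge R+\mu$.

Otherwise $p_0$ and $p_1$ both get $\gamma$. The anchor lies in a tight constraint, so some slack is at most $\gamma$, and $\sigma(K)\le\gamma+2k$ by (4). Then $x(A)\ge R+\gamma-2k\ge R+\mu$. In both cases $x(A)\ge\alpha V\ge\alpha v(S)$. □

When $c=0$ we will use the following vectors. For $Z\subseteq K$, let $x^Z$ give $Y-|Z|$ to the anchor, 2 to each agent of $Z$, and nothing to anyone else. Its slacks are Hamming distances:
$$\sigma(Z')=|Z\triangle Z'|\qquad\text{at }x^Z.\tag{5}$$

## 5. Markets of a given efficiency

This section determines the arity of exact characterizations.

**Theorem 5.** *For $0<\alpha<1$ and $n\ge1/\alpha+4$,*
$$2^{\,n-1/\alpha-3}\le\mathrm{ar}(n,\alpha)\le e\,\alpha^{-2}\,2^{\,n-1/\alpha}+1 .$$
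*Moreover, $\mathrm{ar}(n,1/2)\ge2^{n-4}$ for $n\ge6$.*

**Proof.** For the lower bounds, put $b=\max\{2,\lfloor1/\alpha\rfloor\}$ and $k=n-b-2$. Since $b\le1/\alpha+1$, it suffices to prove $\mathrm{ar}(n,\alpha)\ge2^k$.

Use the parameters of Lemma 4 with $c=0$ and $\mu=1$. Let $p_0,\dots,p_{b-1}$ watch $K$, and let $p_b$ watch $\emptyset$. Let $v$ be the market with floor zero. The vector giving $Y$ to the anchor and 1 to each agent of $K$ has all slacks zero. So $\Delta=0$ and $\mathrm{eff}(v)<\alpha$.

Let $|\mathcal F|<2^k$. Some $Z_0\subseteq K$ differs from $S\cap K$ for every $S\in\mathcal F$. Let $w$ be the market whose floor is 1 at $Z_0$ and zero elsewhere. Every vector feasible for $w$ has
$$\sigma(K)+\sigma(\emptyset)=\sigma(Z_0)+\sigma(K\setminus Z_0)\ge1 .$$
So $\Delta\ge1$ for $w$, and $\mathrm{eff}(w)\ge\alpha$.

It remains to show that $w(S)=v(S)$ for $S\in\mathcal F$. For this we need a vector attaining $v(S)$ with $\sigma(Z_0)\ge1$.

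* If $a\notin S$, every optimal vector supported on $S$ qualifies.
* If $S=\{a\}\cup Z$ with $Z\subseteq K$, then $x^Z$ is optimal because $\sigma(Z)=0$. It qualifies by (5), since $Z\ne Z_0$.
* Suppose $S$ contains $a$ and a probe $p$, and take an optimal $x$ supported on $S$. If $\sigma(Z_0)<1$, then (4) gives $x_p<2k+1\le\gamma-1$ and $x_a>Y-2k-1\ge1$. Move one unit from $a$ to $p$. All slacks rise by 1, so the new vector is feasible, optimal, and qualifies.

Thus $\mathcal F$ is not an $\alpha$-certificate.

For the upper bound, we count the sets in Lemma 3. Let $T\subseteq A$ be uniformly random. Since $0\le y_i\le1$, concavity gives $(1+\alpha^{y_i})/2\le((1+\alpha)/2)^{y_i}$. Using $y(A)>1/\alpha$, we obtain
$$\Pr[y(T)<2]\le\alpha^{-2}\,\mathbf E\big[\alpha^{y(T)}\big]\le\alpha^{-2}\Big(\frac{1+\alpha}2\Big)^{1/\alpha}\le e\,\alpha^{-2}2^{-1/\alpha}.\qquad\square$$

## 6. Separating efficient markets from inefficient ones

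The market $v$ of the last section only just misses the threshold. One might therefore hope that rules of small arity can at least reject very inefficient markets. The next theorem excludes this.

**Theorem 6.** *Fix $\alpha\in(0,1)$ and $\eta,\delta>0$. For all large $n$ the following hold, with implied constants depending only on $\alpha,\eta,\delta$.*

*(a) Some market of efficiency $O(1/n)$ has no $\alpha$-certificate of size at most $2^{(1-\eta)n}$.*

*(b) For some market of efficiency at most $\delta$, every $\alpha$-certificate has size at least $2^{n-O(\sqrt{n\log n})}$.*

*(c) Every market of efficiency at most $\alpha/20$ has an $\alpha$-certificate of size $2^{n-\Omega(\sqrt{n\log n})}$.*

### 6.1. The lower bounds

We let the probes watch nearly orthogonal sets. If many of these sets have small slack, then so do very many other subsets of $K$. One of those is far from everything that $\mathcal F$ reads, and we can raise its floor without being noticed.

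**Lemma 7.** *Let $0<\varepsilon<1$, let $M\le n/4$ be a power of 2, and let $1\le\gamma\le n/16$ be an integer. There is a market $v$ on $n$ agents, with $\mathrm{eff}(v)\le6n/(\varepsilon M\gamma)$, that has the following property. For every nonempty $\mathcal F$ with*
$$|\mathcal F|<2^{\,n-M-3}(4n/\gamma)^{-2\gamma},\tag{6}$$
*some market of efficiency at least $1-\varepsilon$ agrees with $v$ on $\mathcal F$.*

**Proof.** Take $M$ probes, $k=n-1-M$, $c=0$ and $Y=5k/\varepsilon$. Then $k\ge n/2$, $M\le k$ and $\gamma\le k/8$.

Assign to each probe its own row of a Hadamard matrix of order $M$, and repeat that row periodically to length $k$. Probe $p$ watches only the set $Z_p$ of positions holding $+1$. Distinct probes $p,p'$ satisfy
$$|Z_p\triangle Z_{p'}|\ge\lfloor k/M\rfloor M/2\ge k/4\ge2\gamma .\tag{7}$$

Let $v$ have floor zero. The vector giving $Y$ to the anchor and 1 to each agent of $K$ is $A$-maximal. Also $v(A)\ge M\gamma$, as all probes can get $\gamma$ when the anchor gets nothing. Hence $\mathrm{eff}(v)\le(Y+k)/(M\gamma)\le 6n/(\varepsilon M\gamma)$.

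Given $\mathcal F$, let $w$ be the market with floor
$$\ell(Z)=\min_{S\in\mathcal F}|Z\triangle(S\cap K)| .$$

*Step 1: $w$ agrees with $v$ on $\mathcal F$.* Clearly $w\le v$. Let $S\in\mathcal F$ and $Z=S\cap K$. If $a\notin S$, put every agent of $S$ at her bound in (2). All slacks exceed $k$, so this vector is feasible for $w$ and optimal for $v$.

If $a\in S$, start from $x^Z$ and give each probe $p\in S$ the amount $\min\{\gamma,|Z\triangle Z_p|\}$. By (5), this vector is feasible for $w$. If all probes of $S$ get $\gamma$, it is optimal for $v$, because $\sigma(Z)=0$. Otherwise, by (7), exactly one probe $p\in S$ gets less. Every $x$ feasible for $v$ satisfies
$$x_a+x_p+x(Z)\le Y+|Z_p|+2|Z\setminus Z_p|=Y+|Z|+|Z\triangle Z_p| .$$
Our vector attains this bound, so it is again optimal.

*Step 2: at any vector feasible for $w$, fewer than $t=\lceil k/\gamma\rceil$ probes have $\sigma(Z_p)<\gamma$.* Suppose that $t$ probes do. Let $\pi_i$ be the fraction of their sets that contain $i$. By orthogonality, the sum of $(2\pi_i-1)^2$ over one period is $M/t$. Therefore
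$$\sum_{i\in K}(2\pi_i-1)^2\le\lceil k/M\rceil M/t\le n/t\le2\gamma .$$

Form a random set $Z$ by including each $i$ independently with probability $\pi_i$. The slack is a nonnegative affine function of the indicator vector of $Z$, and its mean is less than $\gamma$. By Markov's inequality, the family $\mathcal H=\{Z:\sigma(Z)<2\gamma\}$ has probability at least 1/2. The Cauchy–Schwarz inequality gives
$$\frac14\le|\mathcal H|\sum_Z\Pr[Z]^2=|\mathcal H|\prod_{i\in K}\frac{1+(2\pi_i-1)^2}2\le|\mathcal H|\,2^{-k}e^{2\gamma}.$$

On the other hand, each $Z\in\mathcal H$ has $\ell(Z)<2\gamma$. So $\mathcal H$ is covered by $|\mathcal F|$ Hamming balls of radius $2\gamma$, each of size at most $(ek/2\gamma)^{2\gamma}$. Hence $|\mathcal F|\ge2^{k-2}(e^2k/2\gamma)^{-2\gamma}$, contradicting (6).

*Step 3: $\mathrm{eff}(w)\ge1-\varepsilon$.* Let $x$ be $S$-maximal for $w$. If $a\notin S$, no constraint in (3) is tight, and $x(A)=w(S)$.

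If $a\in S$, then $w(S)\le L$, where $L=Y+2|S\cap K|+\gamma|S\cap\Pi|$. We compare $x$ with the three terms of $L$. The anchor lies in a tight constraint, so some slack is at most $k$, and $x_a\ge Y-2k$. The agents of $S\cap K$ fall short of their bounds by at most $2k$ in total. A probe of $S$ gets less than $\gamma$ only if $\sigma(Z_p)<\gamma$, so by Step 2 the probes fall short by at most $(t-1)\gamma\le k$. Thus
$$x(A)\ge L-5k=L-\varepsilon Y\ge(1-\varepsilon)w(S).\qquad\square$$

Parts (a) and (b) of Theorem 6 follow with $\varepsilon=1-\alpha$.

For (a), take a small constant $\theta$, choose $M\in(\theta n/2,\theta n]$, and put $\gamma=\lfloor\theta n\rfloor$. The efficiency is $O(1/n)$, and the bound in (6) is $2^{n-O(\theta\log(1/\theta))n}$.

For (b), take $M=\Theta(\sqrt{n\log n})$ and $\gamma=\lceil6n/(\varepsilon\delta M)\rceil=\Theta(\sqrt{n/\log n})$.

### 6.2. The matching upper bound

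The following lemma is part (c).

**Lemma 8.** *If $\mathrm{eff}(v)\le\alpha/20$, then $v$ has an $\alpha$-certificate of size $2^{n-\Omega(\sqrt{n\log n})}$.*

**Proof.** Take $S,x,y,Z_i$ as in Section 3. Put $V=y(S)\ge20/\alpha$ and $h=\lceil\sqrt{n\log n}\rceil$. The set $S'=\{i:y_i\ge V/h\}$ has at most $h$ members.

Suppose first that $y(S')\le V/2$. For uniformly random $T$, the mean of $y(T\setminus S')$ is at least $V/4$. Also $2\le V/10$ and $\sum_{i\notin S'}y_i^2\le V^2/h$. Hoeffding's inequality gives $\Pr[y(T)<2]\le e^{-\Omega(h)}$, so the certificate of Lemma 3 is small enough.

Suppose now that $y(S')>V/2$. We will certify only that $(1-4/h)x$ is feasible.

We use an asymmetric covering code (see Cooper et al., 2002). This is a family $\mathcal D$ of $O(2^h\log h/h)$ subsets of an $h$-element set, such that every subset becomes a member of $\mathcal D$ after at most one deletion. To obtain it, select each subset with probability $4\ln h/h$, and then add the subsets left uncovered. A subset of size at least $h/4$ is left uncovered with probability at most $1/h$, and smaller subsets form an exponentially small fraction.

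Let $H$ consist of the $\lceil n/2\rceil$ agents with the largest $x_i$. Among the others, form $g=\lfloor n/(2h)\rfloor$ disjoint blocks of size $h$. Put in $\mathcal F$:

* every $T$ with $|T\cap H|<n/8$;
* every $T$ whose intersection with each block belongs to that block's copy of $\mathcal D$;
* the sets $Z_i$ for $i\in S'$, and their union $U$.

Then $|\mathcal F|\le2^{n-\Omega(n)}+2^{n-\Omega(g\log h)}+h+1$, which is within the stated bound.

Let $w$ agree with $v$ on $\mathcal F$. A set $T\notin\mathcal F$ has at least $n/8$ agents of $H$. Deleting at most $g$ agents outside $H$ turns it into some $T'\in\mathcal F$. So
$$w(T)\ge v(T')\ge x(T')\ge(1-4/h)\,x(T),$$
and $(1-4/h)x$ is feasible for $w$.

Restrict this vector to $U$, and raise it until it is $U$-maximal for $w$. Each $Z_i$ with $i\in S'$ has room for at most $4/h$ more utility, so the final total is at most 5. But $w(U)\ge y(S')>10/\alpha$. By Lemma 1, $\mathrm{eff}(w)<\alpha$. □

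## 7. Computing the efficiency

In this section the input is the table of all $N=2^n$ values of $v$. Efficiency 1 can then be recognized in polynomial time, by checking submodularity. ETH is the hypothesis that, for some $\kappa>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\kappa\nu})$.

**Theorem 9.** *The efficiency of a market whose values are rationals of at most $L$ bits can be computed in $N^{O(\log\log N)}$ arithmetic operations, and in time $N^{O(\log\log N)}\mathrm{poly}(L)$. Assuming ETH, for every rational $\alpha\in(0,1)$, no algorithm decides whether $\mathrm{eff}(v)\ge\alpha$ in time $N^{o(\log\log N)}$, even when $L=\mathrm{poly}(n)$.*

### 7.1. The algorithm

We bound the number of vertices by the volume argument that Bárány used for facets of 0/1-polytopes (see Ziegler, 2000).

Consider a polytope whose constraint normals lie in $\{0,\pm1\}^n$. At each vertex, choose $n$ linearly independent normals of tight constraints. Together with the origin, they span a simplex of volume at least $1/n!$. This simplex lies in $[-1,1]^n$ and in the normal cone of the vertex. Different normal cones have disjoint interiors, so there are at most $2^nn!$ vertices.

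Start from the box $0\le x_i\le v(\{i\})$, and add the other constraints one at a time while keeping the list of vertices. Each new vertex is the intersection of the new hyperplane with a segment between two old vertices. We try all pairs, and test each candidate for feasibility and for the rank of its tight constraints. The vertex bound holds at every stage, so this takes $2^{O(n\log n)}$ operations on numbers of $\mathrm{poly}(n,L)$ bits. Trying every vertex and every $S$ in Lemma 1 then gives the efficiency.

### 7.2. The lower bound

An instance of *Exact Assignment* is a $q\times q$ matrix $\omega$ of nonnegative integers and an integer $\tau\ge0$. The question is whether $\sum_i\omega_{i,\pi(i)}=\tau$ for some permutation $\pi$.

The next lemma is a variant of a bound of Socała (2016) for matchings of equal weight. The proof enumerates multiplicities, as in Cygan et al. (2017).

**Lemma 10.** *Assuming ETH, Exact Assignment with numbers of $\mathrm{poly}(q)$ bits cannot be solved in time $2^{o(q\log q)}$.*

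**Proof.** By the sparsification lemma of Impagliazzo et al. (2001), ETH excludes time $2^{o(\nu)}$ for 3-SAT with $\nu$ variables and clauses in total. The textbook reduction then excludes time $2^{o(\nu)}$ for Subset Sum with $\nu$ numbers of $O(\nu)$ bits.

Given such an instance with target $\tau$, let $q$ be the least power of 2 with $q\log_2q\ge\nu$. Pad with zeros, and split the numbers into $q$ groups of size $\log_2q$. Let $t_{i,1},\dots,t_{i,q}$ be the subset sums of group $i$. We seek a map $\phi:[q]\to[q]$ with $\sum_it_{i,\phi(i)}=\tau$.

Every map has the form $\psi\circ\pi$, with $\pi$ a permutation and $\psi$ nondecreasing. There are fewer than $4^q=2^{o(\nu)}$ choices of $\psi$. Each gives an Exact Assignment instance $\omega_{i,s}=t_{i,\psi(s)}$. Since $q\log q=O(\nu)$, the lemma follows. □

We now express Exact Assignment using only $2q$ variables and 0/1 coefficients. Assume $q\ge2$ and put $\omega_{i,q+1}=0$. For nonempty $T\subseteq[q]$ with $|T|=s$, define
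$$h(T)=\sum_{i\in T}(\omega_{i,s}-\omega_{i,s+1}).$$
For a permutation $\pi$, the sets $T_s=\{i:\pi(i)\le s\}$ satisfy, by telescoping,
$$\sum_{s=1}^qh(T_s)=\sum_i\omega_{i,\pi(i)}.\tag{8}$$

Let $B=1+\max\{\tau,\,2\max_T|h(T)|\}$ and $f(s)=B\sum_{j=1}^s(q+1-j)$. Consider the following inequalities in $\xi,\zeta\in\mathbf R^q$, where $T$ ranges over nonempty sets:
$$\xi(T)\le f(|T|),\tag{9}$$
$$\xi(T)+\zeta_{|T|}\le f(|T|)+h(T),\tag{10}$$
$$\xi([q])+\zeta([q])\le f(q)+\tau.\tag{11}$$
Call a solution *exact* if (11) is tight and, for each $s\in[q]$, each of (9) and (10) is tight for some set of size $s$.

**Lemma 11.** *An exact solution exists if and only if the Exact Assignment instance is solvable. In that case, there is one with all entries in $[-qB,qB]$.*

**Proof.** For a permutation $\pi$, let $\xi^\pi_i=B(q+1-\pi(i))$. Then $\xi^\pi(T_s)=f(s)$, and every other set $T$ of size $s$ has $\xi^\pi(T)\le f(s)-B$. By the choice of $B$, the largest $\zeta_s$ that (10) allows at $\xi^\pi$ is $h(T_s)$. If $\pi$ has weight $\tau$, then by (8) these values form an exact solution within the stated bounds.

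Conversely, take an exact solution, and let $T_s$ be a set of size $s$ that is tight in (9). If $T_s\not\subseteq T_{s+1}$, strict concavity of $f$ gives
$$\xi(T_s)+\xi(T_{s+1})\le f(|T_s\cap T_{s+1}|)+f(|T_s\cup T_{s+1}|)<f(s)+f(s+1),$$
a contradiction. So the sets form a chain, and $\xi=\xi^\pi$ for the corresponding permutation. Tightness in (10) forces $\zeta_s=h(T_s)$. Tightness in (11), together with (8), shows that $\pi$ has weight $\tau$. □

To finish the proof of Theorem 9, we build a probe market with floor zero. Let $K$ have one agent for each of the $k=2q$ variables, with $qB(x_i-1)$ standing for the value of variable $i$.

If $Z$ is the set of variables in one of the inequalities (9)–(11), let $c(Z)$ be its right-hand side divided by $qB$. For every other $Z$, let $c(Z)=|Z|$. All offsets lie in $[0,k]$.

Probes $p_0$ and $p_1$ watch $K$, and one probe watches $\emptyset$. For each $s$, one probe watches the variable sets of (9) with $|T|=s$, and another watches those of (10). Thus $b=2q+2$ and $n=4q+4$. For large $q$, we may use the parameters of Lemma 4 with $\mu=1/(qB\,(k+1)!)$.

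A vector attaining $\Delta=0$ has $x_a=Y$, so it encodes an exact solution. Conversely, an exact solution with entries in $[-qB,qB]$ gives $\Delta=0$.

Suppose there is no exact solution. We claim that $\Delta\ge\mu$. Fix one watched set for each of $p_1,\dots,p_b$, and minimize the sum of their slacks, subject only to $0\le x_i\le2$ for $i\in K$ and to all slacks being nonnegative. This is a linear program in the $k+1$ variables $\sigma(\emptyset)$ and $(x_i)_{i\in K}$. Its matrix has entries $0,\pm1$, its objective has integer coefficients, and its constant terms are multiples of $1/(qB)$. The optimum is attained at a vertex. It is positive, since value zero would give an exact solution. By Cramer's rule it is at least $\mu$, which proves the claim.

By Lemmas 4 and 11, $\mathrm{eff}(v)<\alpha$ if and only if the instance is solvable. The table of $v$ can be computed from (1) by linear programming in time $2^{O(q)}$, and its entries have $\mathrm{poly}(q)$ bits. Time $N^{o(\log\log N)}=2^{o(q\log q)}$ would therefore contradict Lemma 10. □

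## 8. Fairness of equilibria for UUA markets

Jain and Vazirani compare the bang-per-buck $u_i/m_i$ among vectors that make the set of agents with money tight. Outside SUA markets the equilibrium need not be such a vector, so we compare it with all feasible vectors.

For a concave nondecreasing $\varphi:\mathbf R_+\to\mathbf R_+$ with $\varphi(0)=0$, put
$$W_\varphi(x)=\sum_im_i\,\varphi(x_i/m_i),$$
where the sum is over agents with money. Let $\mathrm{fair}(v)$ be the largest $\beta$ such that $W_\varphi(u)\ge\beta W_\varphi(x)$ for every instance with equilibrium $u$, every such $\varphi$, and every feasible $x$. We also consider the power means
$$M_\rho(x)=\Big(\frac{\sum_im_i(x_i/m_i)^\rho}{\sum_im_i}\Big)^{1/\rho}.$$

**Theorem 12.** *Let $v$ be a market of efficiency $\alpha$.*

*(a) $\alpha/(1+\alpha)\le\mathrm{fair}(v)\le\alpha$.*

*(b) $\mathrm{fair}(v)\ge1-C(1-\alpha)^{1/7}$, where $C$ is an absolute constant.*

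*(c) For $0<\rho\le1$, in every instance, $M_\rho(u)\ge\alpha M_\rho(x)$ for all feasible $x$.*

**Proof.** Taking $\varphi(t)=t$ gives $\mathrm{fair}(v)\le\alpha$.

For the other claims, fix an instance and a feasible $x$, and delete the agents without money. The KKT conditions give prices $p_Z\ge0$, positive only on sets tight for $u$, with
$$r_i:=\sum_{Z\ni i}p_Z=m_i/u_i .$$
For $\lambda>0$, select each $Z$ independently with probability $1-e^{-\lambda p_Z}$, and call the union of the selected sets a *$\lambda$-sample*. It contains $i$ with probability $1-e^{-\lambda r_i}$.

If $U$ is any union of tight sets, the restriction of $u$ to $U$ is $U$-maximal. By Lemma 1,
$$\alpha\,v(U)\le u(U).\tag{12}$$

*Part (c).* The case $\rho=1$ is the definition of efficiency, so let $\rho<1$. Averaging (12) over a $\lambda$-sample gives
$$\sum_i(1-e^{-\lambda r_i})(\alpha x_i-u_i)\le0 .$$
Integrating against $\lambda^{\rho-2}\,d\lambda$ over $(0,\infty)$ yields $\sum_ir_i^{1-\rho}(\alpha x_i-u_i)\le0$. The concave function $z\mapsto\sum_im_i(z_i/m_i)^\rho$ has gradient $(\rho\, r_i^{1-\rho})_i$ at $u$. So its value at $\alpha x$ is at most its value at $u$.

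*Part (a).* On any finite set of arguments, $\varphi$ agrees with a nonnegative combination of the functions $t\mapsto\min\{t,\theta\}$. So we may assume that $\varphi$ is one of these. Put $s_i=\theta r_i$. Then $W_\varphi(u)=\sum_iu_i\min\{1,s_i\}$, and for every set $U$,
$$W_\varphi(x)=\sum_i\min\{x_i,s_iu_i\}\le v(U)+\sum_{i\notin U}s_iu_i .\tag{13}$$
Let $U$ be a $\theta$-sample. By (12),
$$W_\varphi(x)\le\sum_iu_i\Big(\frac{1-e^{-s_i}}\alpha+s_ie^{-s_i}\Big)\le\Big(\frac1\alpha+1\Big)W_\varphi(u).$$

*Part (b).* We may assume $\alpha\ge1/2$, and we keep $\varphi$ and $s_i$ as in part (a). We sharpen the choice of $U$ by a majority vote.

Let $h\ge3$ be odd, and take independent $(\theta\ln2)$-samples $U_1,\dots,U_h$. Each contains $i$ with probability $\pi_i=1-2^{-s_i}\le\min\{1,s_i\}$. Let $V_j$ be the set of agents lying in at least $j$ samples, and let $U=V_{(h+1)/2}$.

Write $d(T)=v(T)-u(T)\ge0$. By (12), $d(U_j)\le(1-\alpha)v(V_1)$. By Lemma 2, replacing two subsets of $V_1$ by their union and intersection raises the sum of their $d$-values by at most $(1-\alpha)v(V_1)$. Bubble sort turns $(U_j)$ into $(V_j)$ with $\binom h2$ such replacements. Hence $d(U)\le h^2(1-\alpha)v(V_1)$. Applying (12) to $V_1$, and using $\mathbf E\,u(V_1)\le hW_\varphi(u)$, we get
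$$\mathbf E\,d(U)\le2h^3(1-\alpha)\,W_\varphi(u).$$

Call $i$ *misplaced* if $s_i<1$ and $i\in U$, or if $s_i>1$ and $i\notin U$. Inequality (13) becomes
$$W_\varphi(x)\le W_\varphi(u)+d(U)+\sum_{i\text{ misplaced}}u_i|1-s_i| .$$
By the Chernoff bound, $i$ is misplaced with probability at most $\chi(s_i)^{h/2}$, where
$$\chi(s_i)=4\pi_i(1-\pi_i)=1-(1-2^{1-s_i})^2 .$$
For $s\in[1/2,2]$ we have $\chi(s)\le e^{-(1-s)^2/4}$. For all other $s$ we have $\chi(s)\le0.83$ and $|1-s|\chi(s)\le4\min\{1,s\}$. In both ranges,
$$|1-s|\,\chi(s)^{h/2}\le O(h^{-1/2})\min\{1,s\}.$$
Taking expectations gives
$$W_\varphi(x)\le\big(1+2h^3(1-\alpha)+O(h^{-1/2})\big)W_\varphi(u).$$
Choose $h=\Theta((1-\alpha)^{-2/7})$, or let $h\to\infty$ if $\alpha=1$. □

**Corollary 13.** *Fix $\beta\in(0,1)$ and $\eta>0$. A system of arity at most $2^{(1-\eta)n}$ that accepts every market with $\mathrm{fair}(v)\ge\beta$ also accepts one with $\mathrm{fair}(v)=O(1/n)$.*

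**Proof.** By Theorem 12(b), the system accepts all markets of efficiency at least some fixed $\alpha<1$. Apply Theorem 6(a) and then Theorem 12(a). □

The guarantees of Theorem 12 extend neither to the smallest bang-per-buck nor to any $\rho<0$.

**Example 14.** Let $0<\varepsilon<1/2$. Take agents $0,1,\dots,k$, with the constraints $x_0\le\varepsilon$ and $x_0+x_j\le1$ for $j\ge1$. A set containing $t\ge1$ of the agents $1,\dots,k$ has value $t$, and a maximal vector gives each of these agents at least $1-\varepsilon$. So the efficiency is at least $1-\varepsilon$.

For $0<z\le\varepsilon$, let $m_0=kz$ and $m_j=1-z$. Price 1 on each pair $\{0,j\}$ supports the equilibrium $u_0=z$, $u_j=1-z$. Agent 0 has bang-per-buck $1/k$. Compare this with the feasible vector $x_0=\varepsilon$, $x_j=1-\varepsilon$.

If $z=\varepsilon/k$, then $x$ gives every agent bang-per-buck at least $1-\varepsilon$. So the equilibrium misses the best minimum by a factor of at least $(1-\varepsilon)(n-1)$. In particular, high efficiency does not give approximate majorization within a constant factor in the sense of Goel et al. (2001).

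If instead $z$ and $\rho<0$ are fixed and $k\to\infty$, then agent 0 dominates both power means, and $M_\rho(u)/M_\rho(x)\to z/\varepsilon$. This ratio can be made arbitrarily small.

## 9. Discussion

Lemma 1 describes the markets of efficiency at least 1/2, but it quantifies over the vertices of the feasible polytope. Theorem 5 shows that any description by rules must read a constant fraction of the table at once. Theorem 9 shows that, under ETH, enumerating the vertices is optimal up to a constant factor in the exponent. Local conditions that are merely sufficient for high efficiency are not affected by these results.

We close with three questions.

1. Does an approximate form of competition monotonicity have a characterization of small arity?
2. What is the best exponent in Theorem 12(b)?
3. Does Theorem 6(c) remain true when $\alpha/20$ is replaced by an arbitrary constant below $\alpha$?
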